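\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{requirement}{Requirement}
\newtheorem*{result*}{Result}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{The Exact Regret Rate of Bandits with Monotone Arm Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prices under a markup policy and doses under an escalation protocol can move in only one direction. We study the continuum-armed bandit problem with this restriction. For Lipschitz and quasiconcave objective functions, the minimax regret is known to lie between $\Omega(T^{3/4})$ and $O(T^{3/4}(\log T)^{1/4})$. We show that it is $\Theta(T^{3/4})$. This takes a new type of algorithm: we prove that the logarithm is unavoidable for policies that follow a fixed schedule until they stop, as the existing ones do. More generally, for every H\"older exponent $\beta>0$ the minimax regret is $\Theta(T^{(2\beta+1)/(3\beta+1)})$, and we determine its dependence on the H\"older constant and the noise level. The rewards need only have bounded variance. Finally, every policy is matched by our algorithm with a suitable tolerance, up to a constant factor and at all horizons simultaneously. This describes what can be achieved when $T$ is unknown.
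\end{abstract}

\section{Introduction}\label{sec:intro}
A bandit algorithm usually corrects its mistakes by returning to arms that it has dismissed too soon. When the arms are ordered and the sequence of pulls must be increasing, no such correction is possible. Chen \cite{chen} and Jia, Li and Ravi \cite{jlr} independently formulated the continuum-armed bandit problem with this requirement. Two applications discussed in \cite{chen} illustrate it.

\textbf{Dynamic pricing}. A seller who has promised early buyers that there will be no later discount can learn about demand only by raising the price. If she goes past the best price, she bears the loss until the end of the season.

\textbf{Clinical trials}. A protocol that assigns doses in increasing order has to locate the most effective dose in a single pass.

In both cases the decision maker picks arms $X_1\le X_2\le\cdots$ and observes noisy values of an unknown unimodal function $f$. Moving slowly is costly if the mode is far ahead, and moving quickly risks overshooting it. The algorithms of \cite{chen,jlr} for Lipschitz functions move at constant speed and stop when a test detects a decrease. A premature stop can cost order $T$, so the test must have a polynomially small error probability. This puts a power of $\log T$ in the regret, which does not appear in the known lower bounds. We determine whether it is needed.

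\textbf{Main results}. We state the results informally, with $T$ as the only varying parameter. First, a better analysis of the existing algorithms cannot remove the logarithm.
\begin{result*}
Every policy that follows a fixed schedule of arms until it stops has regret $\Omega(T^{3/4}(\log T)^{1/4})$ for Lipschitz and quasiconcave functions.
\end{result*}
One might expect the same of all policies. To be confident that $f$ has decreased, one needs accurate observations at an earlier arm, and that arm is no longer available by the time a decrease is suspected. We get around this by spreading the decision over a sequence of ever smaller decreases, each of which is examined more carefully than the one before.
\begin{result*}
There is an algorithm with monotone arm sequences whose regret is $O(T^{3/4})$ for Lipschitz and quasiconcave functions, even if the rewards only have bounded variance.
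\end{result*}
The same algorithm, run on a rescaled arm space, handles every degree of smoothness.
\begin{result*}
For $\beta$-H\"older and quasiconcave functions, the minimax regret is $\Theta(T^{(2\beta+1)/(3\beta+1)})$ for every $\beta>0$.
\end{result*}
The algorithm has a tolerance $\eps$ and otherwise makes no use of $T$. Our lower bound shows that, up to constants, choosing $\eps$ is the only freedom a decision maker has.
\begin{result*}
With tolerance $\eps$, the regret is $O(\min\{T,\ \eps T+\eps^{-2-1/\beta}\})$ for all $T$. Conversely, for every policy there is an $\eps$ such that its regret is at least of this order for all $T$.
\end{result*}

\textbf{Related literature}. Without the monotonicity requirement, the optimal regret for Lipschitz functions is $\tilde\Theta(T^{2/3})$ \cite{kleinberg}. With the requirement, sublinear regret needs a shape restriction. For $c$-Lipschitz quasiconcave functions and $\sigma$-subgaussian rewards, Chen \cite{chen} proves the bounds $O((1+c+\sigma\sqrt{\log T})T^{3/4})$ and $\Omega(T^{3/4})$, and asks whether knowledge of $T$ can be dispensed with. The best bounds we know of are those of Jia, Li and Ravi \cite{jlr}, namely $O(T^{3/4}(c\log T)^{1/4})$ and $\Omega(c^{1/4}T^{3/4})$. As reported in \cite{jlrparam,jxkf}, they also obtain the rate $\tilde\Theta(T^{5/7})$ for twice differentiable functions. Thus the exponents for $\beta=1,2$ are known, and in these cases we improve the upper bounds to the exact order. We are not aware of earlier rates for other $\beta$. Table~\ref{tab:literature} gives the comparison. Faster rates are available under different assumptions, such as parametric demand \cite{jlrparam} or smoothness together with strong concavity \cite{salem}.

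\begin{table}[t]
\centering
\caption{Regret bounds for quasiconcave functions under monotone arm sequences.}
\label{tab:literature}
\begin{tabular}{cccc}
\toprule
Paper & Smoothness & Upper bound & Lower bound\\
\midrule
\cite{chen} & $\beta=1$ & $O(T^{3/4}(\log T)^{1/2})$ & $\Omega(T^{3/4})$\\
\cite{jlr} & $\beta=1$ & $O(T^{3/4}(\log T)^{1/4})$ & $\Omega(T^{3/4})$\\
\cite{jlr} & $\beta=2$ & $\tilde O(T^{5/7})$ & $\tilde\Omega(T^{5/7})$\\
This paper & $\beta=1$ & $O(T^{3/4})$ & $\Omega(T^{3/4})$\\
This paper & any $\beta>0$ & $O(T^{(2\beta+1)/(3\beta+1)})$ & $\Omega(T^{(2\beta+1)/(3\beta+1)})$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools come from other problems. In streaming best-arm identification, Assadi and Wang \cite{aw} and Jin et al.\ \cite{jin} avoid a logarithmic factor by comparing each arriving arm with an incumbent in stages of growing size. In \cite{jin}, the evidence required grows with the number of arms the incumbent has survived. Our test within an epoch adapts this idea. A streaming algorithm can store the incumbent and return it at the end, whereas we must come to rest near the mode while passing it. The hierarchy of levels in Section~\ref{sec:alg} is designed for that purpose. Sampling more intensively once a change is suspected is a familiar principle in sequential detection; see, e.g., \cite{ct}. We use the median of means as in heavy-tailed bandits \cite{bcl}, and polynomial fits as in smooth bandits \cite{hkm} and parametric markdown pricing \cite{jlrparam}. Our lower bounds build on the argument of \cite{chen,jlr} that a possible late optimum forces the policy to cross some interval quickly.

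\textbf{Notations.} We write $y_+=\max\{y,0\}$, $y_-=\max\{-y,0\}$, $\osc_I f=\sup_I f-\inf_I f$, and $|I|$ for the length of an interval $I$. For a random variable, $\|Y\|_p=(\E|Y|^p)^{1/p}$. The symbol $C$ denotes an absolute constant, and $C_\beta,\kappa_\beta$ denote positive constants depending only on $\beta$. Their values may change from line to line.

\section{Problem Setup}\label{sec:problem}
Each arm $x\in[0,1]$ has an unknown reward distribution with mean $f(x)\in[0,1]$. In period $t$, a policy $\pi$ selects $X_t$ based on past observations and internal randomness, and receives a fresh draw $Z_t$ from the distribution of that arm. We regard a policy as defined for all $t\ge1$. One designed for a finite horizon is extended by repeating its last arm. All policies are subject to the following.

\begin{requirement}[Increasing Arm Sequence]\label{rqm}
With probability one, $X_t\le X_{t+1}$ for all $t$.
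\end{requirement}

Fix $\beta,c,\sigma>0$ and let $\ell=\lceil\beta\rceil-1$.

\begin{assumption}\label{asp:holder}
The function $f$ has $\ell$ derivatives, and $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le c|x-y|^{\beta-\ell}$ for $x,y\in[0,1]$.
\end{assumption}
\begin{assumption}\label{asp:noise}
The reward of every arm has variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{asp:qc}
There is an $x^*\in[0,1]$ such that $f$ is nondecreasing on $[0,x^*]$ and nonincreasing on $[x^*,1]$.
\end{assumption}

For $\beta=1$, Assumption~\ref{asp:holder} says that $f$ is $c$-Lipschitz. Assumption~\ref{asp:noise} holds for $\sigma$-subgaussian rewards. For continuous $f$, Assumption~\ref{asp:qc} is equivalent to quasiconcavity. The setting of \cite{chen} is therefore a special case. The regret and the worst-case regret are
\[
R_{f,\pi}(T)=Tf(x^*)-\sum_{t=1}^T\E[f(X_t)],\qquad R_\pi(T)=\sup R_{f,\pi}(T),
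\]
where the supremum is over all instances satisfying Assumptions~\ref{asp:holder} to~\ref{asp:qc}.

We say that a policy has a \emph{fixed schedule} if $X_t=x_{\min\{t,\tau\}}$ for deterministic arms $x_1\le x_2\le\cdots$ and a stopping time $\tau\ge1$. The schedule and the stopping rule may depend on $T,\beta,c,\sigma$. The algorithms of \cite{chen,jlr} for Lipschitz functions have this form.

\begin{proposition}\label{prop:fixed}
Let $c\ge1$. For all $T\ge T_0(\beta,c,\sigma)$, every policy with a fixed schedule satisfies
\[
R_\pi(T)\ge\kappa_\beta\bigl(c\,\sigma^{2\beta}\,T^{2\beta+1}(\log T)^\beta\bigr)^{1/(3\beta+1)}.
\]
\end{proposition}

For $\beta=1$ this matches the upper bound of \cite{jlr}. To do better, the speed of the policy has to respond to the data. All proofs are in the appendix.

\section{The Algorithm and the Regret Analysis}\label{sec:alg}
The algorithm never makes a decision to stop. It works in \emph{epochs}, and each epoch has a \emph{level} $j\ge0$. An epoch begins by recording a reference value of $f$. It then moves to the right until $f$ appears to differ from the reference by an amount of order $2^{-j}\eps$. An apparent decrease raises the level by one, which makes the next epoch slower and more accurate. An apparent increase resets the level to zero.

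Distances are measured on a \emph{scale} $\phi$, a continuous and strictly increasing function on $[0,1]$ with $\phi(0)=0$. The \emph{position} $u\ge0$ stands for the arm $x(u)=\phi^{-1}(\min\{u,\phi(1)\})$. For Lipschitz functions we simply take $\phi(x)=Kx$. Given a tolerance $\eps>0$, let
\[
m=\lceil16\sigma^2/\eps^2\rceil,\qquad r_j=2^{-j}\eps,\qquad \eta_j=2^{-j^2}.
\]
A \emph{measurement of order $s$} at an arm pulls it in $6\cdot2^s-1$ batches of size $4^sm$ and returns the median of the batch averages. We write $\textsc{Measure}(u,s)$ for such a measurement at $x(u)$. Algorithm~\ref{alg} gives the details. The position never decreases, so Requirement~\ref{rqm} holds.

\begin{algorithm}[t]
\caption{Increasing arm sequence with adaptive speed}
\label{alg}
\begin{algorithmic}
\State Input: $\eps$, $\sigma$, $\phi$
\State Initialize: $u\gets0$, $j\gets0$
\Loop\Comment{An epoch of level $j$}
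\State $B\gets\textsc{Measure}(u,j)$, $n\gets0$\Comment{Reference value}
\Repeat\Comment{A step}
\State $n\gets n+1$, $u\gets u+\eta_j$, $S\gets1$
\For{$s=j,\dots,j+\lfloor\log_8n\rfloor$}
\State $Y\gets\textsc{Measure}(u,s)$
\If{$|Y-B|\le2r_j+3r_s$}
\State $S\gets0$ and leave the for-loop
\EndIf
\EndFor
\Until{$S=1$}
\If{$Y<B$}
\State $j\gets j+1$\Comment{The epoch ends downward}
\Else
\State $j\gets0$\Comment{The epoch ends upward}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Our first bound uses the same information as the algorithm of \cite{chen}: it needs $T$ and $\sigma$, but not $c$.

\begin{theorem}\label{thm:lip}
Let $\beta=1$. With $\phi(x)=T^{1/4}x$ and $\eps=\sigma T^{-1/4}$, Algorithm~\ref{alg} satisfies
\[
R_\pi(T)\le C(1+c+\sigma)\,T^{3/4}.
\]
\end{theorem}

We now choose the scale for general $\beta$. Let $c\ge1$, $\eps\in(0,1]$, and
\begin{equation}\label{eq:KN}
K=\bigl\lceil(c/\eps)^{1/\beta}\bigr\rceil,\qquad N(\eps)=\Bigl(\frac c\eps\Bigr)^{1/\beta}\Bigl(1+\frac{\sigma^2}{\eps^2}\Bigr).
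\end{equation}
For $\beta\le1$, take $\phi(x)=Kx$.

For $\beta>1$, the function may fall by much more than $\eps$ over a distance $1/K$, so we stretch the scale wherever a fall is predicted. Let $J=\lceil\log_2(1/\eps)\rceil$. Cut $[0,1]$ at the multiples of $1/K$ and at the points $2^{-i}/K$, $1\le i\le J$. This gives \emph{windows} $I_1,\dots,I_{K+J}$, numbered from left to right, with
\[
|I_1|\le\eps/K,\qquad |I_w|\le1/K,\qquad |I_{w+1}|\le2|I_w|.
\]
The \emph{nodes} of an interval $I$ with left endpoint $z$ are the points $z+i|I|/(\ell+1)$, $0\le i\le\ell$. At each node of each window we make a \emph{pilot} measurement of order $0$. Let $P_1=0$. For $w\ge2$, let $P_w$ be the polynomial of degree at most $\ell$ that interpolates the pilot measurements of $I_{w-1}$. Define $\phi$ by $\phi(0)=0$ and
\begin{equation}\label{eq:scale}
\phi'(x)=\frac1{|I_w|}+\frac{(P_w'(x))_-}{\eps}\qquad\text{for $x$ in the interior of $I_w$}.
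\end{equation}
This scale can be built online. To reach its next position, the algorithm sweeps $x$ to the right, accumulates \eqref{eq:scale}, and makes the pilot measurement at each node it meets. The polynomial $P_w$ is known when the sweep enters $I_w$, and all pulls occur in increasing order. The pilot measurements are used only to define $\phi$.

\begin{theorem}\label{thm:upper}
Let $\beta>0$, $c\ge1$ and $\eps\in(0,1]$. With the scale above, Algorithm~\ref{alg} satisfies
\[
R_\pi(T)\le C_\beta\min\{T,\ \eps T+N(\eps)\}\qquad\text{for all }T\ge1.
\]
\end{theorem}

The proofs treat the two sides of the mode separately. To the left of the mode, the level can rise only through a measurement error. The probability of such an error at level $j$ is doubly exponentially small in $j$, uniformly in the length of the epoch. This outweighs the cost of level $j$, which is of order $8^j2^{j^2}m$ pulls per unit distance. The uniformity comes from demanding more evidence at later steps. It is affordable because a step that does not end the epoch is cheap on average, and the cost of the final step can be spread over the earlier ones. As a result, the algorithm passes the mode after $O(m(1+\phi(x^*)))$ pulls in expectation.

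To the right of the mode the roles are reversed, and the level is reset only through an error. In the Lipschitz case an epoch of level $j$ gives up $O(2^{-j}\eps)$ in height. These losses are summable, so the expected height lost over the entire future is $O(\eps)$. Neither argument involves a confidence level that depends on $T$ or $K$, which is why no logarithm appears.

\section{Lower Bound for the Regret}\label{sec:lower}
Theorem~\ref{thm:upper} provides one regret curve for each $\eps$. The next result shows that, up to a constant, every policy lies above one of these curves. Its proof uses Gaussian rewards, so it also holds under a subgaussian assumption.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\beta>0$ and $c\ge1$. For every policy $\pi$ satisfying Requirement~\ref{rqm}, there is an $\eps\in(0,1]$ such that
\[
R_\pi(T)\ge\kappa_\beta\min\{T,\ \eps T+N(\eps)\}\qquad\text{for all }T\ge1.
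\]
\end{theorem}

The tolerance is read off from the behavior of the policy when $f\equiv0$. Suppose that it typically spends $n$ periods in $[0,1/2]$. A tall bump in $(1/2,1)$ then causes regret of order $\min\{T,n\}$. On the other hand, if $N(\eps)$ is a large enough multiple of $n$, a bump of height proportional to $\eps$ can be hidden in $[0,1/2]$. With constant probability the policy passes it and loses order $\eps$ in every later period. Optimizing over $\eps$ gives the minimax regret.

\begin{corollary}\label{cor}
For all $\beta>0$, $c\ge1$, $\sigma>0$ and $T\ge1$, up to factors depending only on $\beta$,
\[
\inf_\pi R_\pi(T)\asymp\min\Bigl\{T,\ \bigl(c\,\sigma^{2\beta}T^{2\beta+1}\bigr)^{\frac1{3\beta+1}}+(cT)^{\frac1{\beta+1}}\Bigr\}.
\]
For Lipschitz functions, this is $\min\{T,\ c^{1/4}\sigma^{1/2}T^{3/4}+\sqrt{cT}\}$.
\end{corollary}

Theorem~\ref{thm:lower} also gives $R_\pi(T)\ge\kappa_\beta\eps T$ for all $T$. Hence no single policy has sublinear worst-case regret, and the question in \cite{chen} about unknown $T$ has a negative answer. This qualitative fact is elementary and we do not claim priority for it. Theorems~\ref{thm:upper} and~\ref{thm:lower} say more: any compromise between different horizons that some policy achieves is also achieved by Algorithm~\ref{alg}, up to a constant factor.

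\section{Conclusion}\label{sec:conclusion}
We have determined, up to constants, the minimax regret of the continuum-armed bandit with monotone arm sequences for quasiconcave functions of any H\"older smoothness. In the Lipschitz case it is of order $T^{3/4}$. The logarithmic factor in the best earlier bound is exactly the price of committing to a schedule.

Some questions remain. Our constants are large and have not been optimized, and we make no claim about empirical performance at moderate horizons. The sharp leading constant is unknown. The tuning in Theorem~\ref{thm:upper} uses $\beta$, $c$ and $\sigma$, and we have not determined the cost of adapting to them.

\appendix
\section{Proofs}
We first analyze Algorithm~\ref{alg} for a deterministic scale $\phi$, letting it run forever. Put $g(u)=f(x(u))$ and $u^*=\phi(x^*)$. Then $g$ is nondecreasing on $[0,u^*]$ and nonincreasing on $[u^*,\infty)$. Let
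\[
m_s=6\cdot8^sm,\qquad p_s=64^{-2^s},\qquad q_s=9p_s.
\]
Since $2^i\ge i+1$, we have $p_{s+i}\le64^{-i}p_s$. In particular, $\sum_sp_s\le1/63$ and $\sum_sq_s\le1/7$.

A measurement $Y$ of order $s$ at position $u$ uses at most $m_s$ pulls. By Chebyshev's inequality, each batch average misses $g(u)$ by more than $\lambda r_s$ with probability at most $1/(16\lambda^2)$. For the median to do so, at least $k=3\cdot2^s$ of the $2k-1$ independent averages must do so. Therefore, conditionally on the past,
\begin{equation}\label{eq:mom}
\PR(|Y-g(u)|>\lambda r_s)\le\binom{2k-1}{k}(16\lambda^2)^{-k}\le(2\lambda)^{-6\cdot2^s}\qquad(\lambda>0).
\end{equation}
For $\lambda\ge1$ this is at most $p_s\lambda^{-6}$. Integrating the tail gives
\begin{equation}\label{eq:fourth}
\E|Y-g(u)|^4\le r_s^4\int_0^\infty4\lambda^3\min\{1,(2\lambda)^{-6}\}\,d\lambda\le r_s^4.
\end{equation}

Consider an epoch of level $j$ that starts at $u$ and has reference value $B$. Its $n$th step is at position $u_n=u+n\eta_j$. We call this step \emph{far} if $|g(u_n)-B|>6r_j$, and \emph{near} otherwise. For $\lambda\ge1$, we call the epoch \emph{$\lambda$-misled} if it ends at some position $v$ and either
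\begin{itemize}
\item it ends downward and $g(v)-g(u)\ge2(\lambda-1)\eps-r_j$, or
\item it ends upward and $g(u)-g(v)\ge2(\lambda-1)\eps-r_j$.
\end{itemize}

\begin{lemma}\label{lem:epoch}
An epoch of level $j$ has the following properties.
\begin{enumerate}
\item[(a)] Given the history before the epoch, it is $\lambda$-misled with probability at most $q_j\lambda^{-6}$.
\item[(b)] Given the history before any of its steps, the number $G$ of far steps it makes from then on satisfies $\E G\le2$ and $\E G^2\le6$.
\item[(c)] Suppose it starts at $u\le u^*$, and let $M$ be the number of its steps at positions in $[0,u^*]$. Given the history before the epoch, the expected number of its pulls at positions in $[0,u^*]$ is at most $m_j(1+3\E M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s_n=j+\lfloor\log_8n\rfloor$. Consider the event that $B$ errs by more than $\lambda r_j$, or that for some $n$ the measurement of order $s_n$ in step $n$ is made and errs by more than $\lambda r_{s_n}$. There are $7\cdot8^i$ values of $n$ with $s_n=j+i$. By \eqref{eq:mom}, the event has probability at most
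\[
\lambda^{-6}\Bigl(p_j+\sum_{i\ge0}7\cdot8^i\,64^{-i}p_j\Bigr)=q_j\lambda^{-6}.
\]
Suppose that it does not occur and that the epoch ends downward at $v=u_n$. With $s=s_n$, the last measurement satisfies $Y<B-2r_j-3r_s$. Hence
\[
g(v)-g(u)<(\lambda-2)r_j+(\lambda-3)r_s\le2(\lambda-1)\eps-r_j,
\]
and the epoch is not $\lambda$-misled. The upward case is symmetric.

(b) Whether a step is far is determined before its measurements are made. With conditional probability at least $1-\sum_sp_s\ge1/2$, each measurement in the step errs by at most $r_s$, where $s$ is its order. In a far step, each of them then satisfies $|Y-B|>6r_j-r_s\ge2r_j+3r_s$, and the epoch ends. So $G$ is stochastically dominated by a geometric variable with success probability $1/2$, whose first two moments are $2$ and $6$.

(c) A step whose last measurement has order $j+i$ uses at most $\frac87 8^im_j$ pulls. Suppose a step sets $S\gets0$ at order $s=j+i$ with $i\ge1$. Its last two measurements $Y'$ and $Y$ satisfy $|Y'-B|>2r_j+3r_{s-1}$ and $|Y-B|\le2r_j+3r_s$. Thus
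\[
|Y'-Y|>3r_{s-1}-3r_s=r_{s-1}+r_s.
\]
Both measure the same value, so this has probability at most $p_{s-1}+p_s\le2\cdot64^{-i}$, whatever $B$ is. Given the history before a step, its expected cost on the event that it does not end the epoch is therefore at most
\[
m_j+\sum_{i\ge1}\tfrac87\,8^im_j\cdot2\cdot64^{-i}=\tfrac{65}{49}m_j.
\]
If the epoch ends at a position in $[0,u^*]$, then its final step is step $M$, which costs at most $\frac87Mm_j$. The reference value costs at most $m_j$. The claim follows from $\frac{65}{49}+\frac87<3$.
\end{proof}

The next lemma bounds the time spent to the left of the mode. It uses no smoothness.

\begin{lemma}\label{lem:left}
The expected number of pulls at positions in $[0,u^*]$ is at most $Cm(1+u^*)$.
\end{lemma}

\begin{proof}
Call an epoch \emph{early} if its starting position $u$ is at most $u^*$, and call $g(u)$ its \emph{height}. The heights of successive early epochs are nondecreasing. For a Borel set $H$, let $\nu_j(H)$ be the expected number of early epochs of level $j$ with height in $H$. Let $H_k=[k\eps,(k+1)\eps)$ for integers $k$, and define $Q_0=1$ and $Q_{j+1}=3q_jQ_j$. We claim that
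\begin{equation}\label{eq:count}
\nu_j(\R)\le(1+u^*)Q_j,\qquad \nu_j(H_k)\le2Q_j\quad\text{for all }k.
\end{equation}

The starting positions of the epochs of level $0$ are at least $\eta_0=1$ apart, so $\nu_0(\R)\le1+u^*$. Suppose an early epoch of level $0$ has height in $H_k$, and some later early epoch also has height in $H_k$. Then the starting and ending positions $u,v$ of the former satisfy $0\le g(v)-g(u)<\eps$, so it is $1$-misled whichever way it ends. By Lemma~\ref{lem:epoch}(a), $\nu_0(H_k)\le\sum_{i\ge0}q_0^i\le2$.

Every early epoch of level $j+1$ immediately follows an early epoch of level $j$ that ended downward. This predecessor is $1$-misled, which gives $\nu_{j+1}(\R)\le q_j\nu_j(\R)$. If the predecessor has height in $H_{k-i}$ and the successor has height in $H_k$, then $g$ rose by at least $(i-1)_+\eps$ during the predecessor. It is then $\lambda$-misled with $\lambda=1+(i-1)_+/2$. Hence
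\[
\nu_{j+1}(H_k)\le q_j\sum_{i\ge0}\Bigl(1+\frac{(i-1)_+}2\Bigr)^{-6}\nu_j(H_{k-i})\le3q_j\sup_{k'}\nu_j(H_{k'}).
\]
This proves \eqref{eq:count} by induction.

Now condition on the history before an early epoch of level $j$ that starts at $u$. If step $n$ is near and $u_n\le u^*$, then every $v\in(u_{n-1},u_n]$ satisfies $g(u)\le g(v)\le B+6\eps$. The number of such steps is thus at most
\[
\eta_j^{-1}\int_0^{u^*}\1\{g(u)\le g(v)\le B+6\eps\}\,dv.
\]
Let $\rho(y)$ equal $0$ for $y<0$, $1$ for $0\le y\le7\eps$, and $(y/\eps-6)^{-4}$ for $y>7\eps$. By \eqref{eq:fourth} and Markov's inequality, the integrand has expectation at most $\rho(g(v)-g(u))$. Adding the far steps by Lemma~\ref{lem:epoch}(b), we get
\begin{equation}\label{eq:M}
\E M\le2+\eta_j^{-1}\int_0^{u^*}\rho(g(v)-g(u))\,dv.
\end{equation}
If $z\in H_k$ and $y\in H_{k-i}$, then $z-y>(i-1)\eps$. So \eqref{eq:count} gives, for every $z$,
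\begin{equation}\label{eq:conv}
\int\rho(z-y)\,\nu_j(dy)\le2Q_j\Bigl(9+\sum_{i\ge9}(i-7)^{-4}\Bigr)\le20Q_j.
\end{equation}
We sum the bound of Lemma~\ref{lem:epoch}(c) over the early epochs. By \eqref{eq:count}, \eqref{eq:M}, \eqref{eq:conv} and Tonelli's theorem, the expected number of pulls at positions in $[0,u^*]$ is at most
\[
\sum_{j\ge0}m_j\bigl(7(1+u^*)Q_j+60\eta_j^{-1}u^*Q_j\bigr)\le402\,m(1+u^*)\sum_{j\ge0}8^j2^{j^2}Q_j.
\]
Since $3q_i\le1$ for all $i$, we have $Q_j\le27\cdot64^{-2^{j-1}}$ for $j\ge1$. The series therefore converges.
\end{proof}

The last lemma bounds the height that is lost to the right of the mode.

\begin{lemma}\label{lem:right}
Let $a\in(0,1]$, and let $\Lambda:[u^*,\infty)\to[1,\infty)$ be a nondecreasing function such that
\[
g(u)-g(v)\le\eps\Lambda(v)(v-u)^a\qquad\text{for }u^*\le u\le v.
\]
There is a random variable $W\ge0$, with $\E W^2$ bounded by a constant depending only on $a$, such that every position $v>u^*$ visited by the algorithm satisfies $g(u^*)-g(v)\le\eps\Lambda(v)W$.
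\end{lemma}

\begin{proof}
Call a step \emph{late} if its position exceeds $u^*$. By Lemma~\ref{lem:left}, a late step occurs almost surely. The epoch that contains the first one is the \emph{crossing} epoch. For this epoch and each later epoch $e$, let $j(e)$ be its level and $G_e$ its number of late far steps. Define
\[
W=\sum_eW_e,\qquad W_e=12\cdot2^{-j(e)}+(G_e+1)\eta_{j(e)}^a.
\]

Fix a visited position $v>u^*$. Let $v_0=u^*$, and let $v_1<\dots<v_n=v$ be the positions of the late steps up to $v$. Charge the drop $g(v_{i-1})-g(v_i)$ to the step at $v_i$. A step of level $j$ is charged at most $\eps\Lambda(v)\eta_j^a$. Within one epoch, the late near steps are consecutive, because $g$ is monotone on $[u^*,\infty)$ and being near means that $g$ lies in $[B-6r_j,B+6r_j]$. The charges of all but the first of these steps telescope to at most $12r_j$. So epoch $e$ is charged at most $\eps\Lambda(v)W_e$ in total. Summing over the epochs gives $g(u^*)-g(v)\le\eps\Lambda(v)W$.

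It remains to bound $\|W\|_2$. Divide the epochs after the crossing epoch into consecutive \emph{runs}, where a run is closed by the first epoch in it that ends upward. The levels within a run are distinct. An epoch that starts beyond $u^*$ and ends upward is $1$-misled. By Lemma~\ref{lem:epoch}(a), a run that has begun is ever closed with conditional probability at most $\sum_jq_j\le1/7$. Hence the $i$th run exists with probability at most $7^{1-i}$.

Put $b_j=12\cdot2^{-j}+4\eta_j^a$. By Lemma~\ref{lem:epoch}(b) and $1+\sqrt6\le4$, the conditional second moment of $W_e$, given the history before the first late step of $e$, is at most $b_{j(e)}^2$. This applies to the crossing epoch as well. That history also determines the level of $e$ and the run it belongs to. So the contribution to $W$ of level $j$ in run $i$, taken to be zero if there is no such epoch, has $L^2$ norm at most $7^{(1-i)/2}b_j$. Minkowski's inequality yields
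\[
\|W\|_2\le\Bigl(1+\sum_{i\ge1}7^{(1-i)/2}\Bigr)\sum_{j\ge0}b_j\le3\Bigl(24+4\sum_{j\ge0}2^{-aj^2}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
More generally, let $\beta\le1$, $\eps>0$, and $\phi(x)=Kx$ for a real number $K\ge1$. Then $u^*\le K$, and Lemma~\ref{lem:right} applies with $a=\beta$ and $\Lambda\equiv1+cK^{-\beta}/\eps$. A pull at a position in $[0,u^*]$ incurs regret at most $1$. Every other pull incurs regret at most $(\eps+cK^{-\beta})W$. Lemmas~\ref{lem:left} and~\ref{lem:right} give
\begin{equation}\label{eq:rough}
R_\pi(T)\le C_\beta\Bigl(K\bigl(1+\sigma^2/\eps^2\bigr)+T\bigl(\eps+cK^{-\beta}\bigr)\Bigr).
\end{equation}
Now set $\beta=1$, $K=T^{1/4}$ and $\eps=\sigma T^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $R_\pi(T)\le T$ is trivial. By \eqref{eq:KN}, we have $cK^{-\beta}\le\eps$ and $K\le2(c/\eps)^{1/\beta}$. So for $\beta\le1$ the theorem follows from \eqref{eq:rough}.

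Let $\beta>1$. Since $J\le1+\beta\eps^{-1/\beta}\le(1+\beta)K$, there are at most $C_\beta K$ windows and at most $C_\beta mK$ pilot pulls. We may suppose that all pilot rewards are drawn in advance. Conditionally on them, $\phi$ is deterministic and the other rewards have their usual law. Thus Lemmas~\ref{lem:left} and~\ref{lem:right} apply conditionally.

\emph{Step 1: accuracy of the predicted slopes.}
Let $F_z$ be the Taylor polynomial of $f$ of degree $\ell$ at $z$. Assumption~\ref{asp:holder} gives
\begin{equation}\label{eq:taylor}
|f(x)-F_z(x)|\le c|x-z|^\beta,\qquad|f'(x)-F_z'(x)|\le c|x-z|^{\beta-1}.
\end{equation}
Let $I$ be an interval with left endpoint $z$. By Lagrange interpolation and rescaling, every polynomial $P$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:poly}
|I|\sup_{[z,\,z+3|I|]}|P'|\le C_\beta\max\{|P(y)|:y\text{ is a node of }I\}.
\end{equation}
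Apply \eqref{eq:poly} to $F_z-f(z)$ and use \eqref{eq:taylor}. This gives a constant $A\ge1$, depending only on $\beta$, such that
\begin{equation}\label{eq:slope}
|I|\sup_I|f'|\le A\bigl(\osc_If+c|I|^\beta\bigr)\qquad\text{for every interval }I\subset[0,1].
\end{equation}
Define $\xi_w=\eps^{-1}|I_w|\sup_{I_w}|P_w'-f'|$. We claim that
\begin{equation}\label{eq:xi}
\|\xi_w\|_4\le C_\beta\qquad\text{for all }w.
\end{equation}
Applying \eqref{eq:slope} to intervals of length $c^{-1/\beta}\le1$ shows that $|f'|\le2Ac^{1/\beta}\le2AK$ on $[0,1]$. Since $|I_1|\le\eps/K$, we get $\xi_1\le2A$.

For $w\ge2$, let $z$ be the common endpoint of $I_{w-1}$ and $I_w$, and let $e_0,\dots,e_\ell$ be the errors of the pilot measurements of $I_{w-1}$. By \eqref{eq:taylor}, we have $|P_w-F_z|\le\eps+\max_i|e_i|$ at the nodes of $I_{w-1}$, and $|I_w|\sup_{I_w}|F_z'-f'|\le\eps$. Because $|I_w|\le2|I_{w-1}|$, inequality \eqref{eq:poly} with $I=I_{w-1}$ gives $\xi_w\le C_\beta(1+\max_i|e_i|/\eps)$. Now \eqref{eq:xi} follows from \eqref{eq:fourth}.

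\emph{Step 2: to the left of the mode.}
On $[0,x^*)$ we have $f'\ge0$, and hence $(P_w')_-\le|P_w'-f'|$. Integrating \eqref{eq:scale} gives $u^*\le\sum_w(1+\xi_w)$, so $\E u^*\le C_\beta K$. By Lemma~\ref{lem:left}, the expected number of non-pilot pulls at positions in $[0,u^*]$ is at most $C_\beta mK$.

\emph{Step 3: to the right of the mode.}
Let $d(x)=(f(x^*)-f(x))/\eps$, which is nondecreasing on $[x^*,1]$. Call a window \emph{steep} if it contains $x^*$ in its interior, or if it lies in $[x^*,1]$ and $f$ has oscillation greater than $\eps$ on it. Let $w_1<w_2<\cdots$ be the indices of the steep windows. This list is deterministic. Define
\[
\Lambda_0=\max\Bigl\{2A,\ \max_i(1+\xi_{w_i})\sqrt{2/i}\Bigr\},
\]
with $\Lambda_0=2A$ if the list is empty. Then $\Lambda_0$ depends only on the pilot rewards, and by \eqref{eq:xi},
\[
\E\Lambda_0^4\le(2A)^4+4\sum_i i^{-2}\,\E(1+\xi_{w_i})^4\le C_\beta.
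\]
We claim that every $x>x^*$ in the interior of a window $I_w$ satisfies
\begin{equation}\label{eq:onesided}
-f'(x)\le\eps\Lambda_0\sqrt{1+d(x)}\;\phi'(x).
\end{equation}
If $I_w$ is not steep, then \eqref{eq:slope} gives $-f'(x)\le2A\eps/|I_w|\le2A\eps\phi'(x)$. If $w=w_i$, then at least $i-2$ windows with oscillation greater than $\eps$ lie in $[x^*,x]$. Thus $i\le2(1+d(x))$, and
\[
-f'(x)\le(P_w'(x))_-+\frac{\eps\xi_w}{|I_w|}\le\eps(1+\xi_w)\phi'(x)\le\eps\Lambda_0\sqrt{i/2}\;\phi'(x).
\]
This proves \eqref{eq:onesided}.

Integrating \eqref{eq:onesided} from $x(u)$ to $x(v)$ shows that Lemma~\ref{lem:right} applies with $a=1$ and $\Lambda(v)=\Lambda_0\sqrt{1+d(x(v))}$. So at each visited position $v>u^*$, the number $d=d(x(v))$ satisfies $d^2\le\Lambda_0^2W^2(1+d)$. This implies $d\le1+\Lambda_0^2W^2$. The conditional second moment of $W$ given the pilot rewards is bounded by an absolute constant, so $\E[\Lambda_0^2W^2]\le C_\beta$. The non-pilot pulls at positions beyond $u^*$ therefore contribute at most $C_\beta\eps T$ to the regret.

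Each pilot pull, and each pull counted in Step 2, incurs regret at most $1$. Altogether, $R_\pi(T)\le C_\beta(mK+\eps T)\le C_\beta(N(\eps)+\eps T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\psi(y)$ be a positive multiple of $\exp(-1/(y(1-y)))$ on $(0,1)$ and zero elsewhere. Choose the multiple, depending only on $\beta$, so that $\psi\le1$ and $\psi^{(\ell)}$ is $(\beta-\ell)$-H\"older on $\R$ with constant $1$. Let $\gamma=4^{-\beta-1}\max\psi$. Given $\eps\in(0,1]$ and $K$ as in \eqref{eq:KN}, define
\[
f_0\equiv0,\qquad f_+(x)=4^{-\beta}\psi(2x-1),\qquad f_k(x)=4^{-\beta}\eps\,\psi(2Kx-k+1)\quad(1\le k\le K).
\]
These functions satisfy Assumption~\ref{asp:qc}. They satisfy Assumption~\ref{asp:holder} because $c\ge1$ and $4^{-\beta}\eps(2K)^\beta\le c$. The function $f_+$ has maximum $4\gamma$ and vanishes on $[0,1/2]$. The function $f_k$ has maximum $4\gamma\eps\le\eps$ and vanishes outside $D_k=(\frac{k-1}{2K},\frac k{2K})\subset[0,1/2]$.

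Let the rewards be $Z_t=f(X_t)+\zeta_t$ with independent $\zeta_t\sim\mathcal N(0,\sigma^2)$, and write $\PR_0,\PR_+,\PR_k$ for the resulting laws. We couple the instances by using the same $\zeta_t$ and the same internal randomness. Under $f_0$ and $f_+$, the arms agree up to and including the first one that exceeds $1/2$. By Requirement~\ref{rqm}, it follows that $\PR_+(X_t\le1/2)=\PR_0(X_t\le1/2)$ for all $t$. Define
\[
n=\inf\{t\ge0:\PR_0(X_{t+1}>1/2)\ge1/2\}.
\]
For $1\le t\le n$ we have $\PR_+(X_t\le1/2)>1/2$. Hence, for all $T$,
\begin{equation}\label{eq:slow}
R_\pi(T)\ge2\gamma\min\{T,n\}.
\end{equation}
If $n=\infty$, the theorem holds with $\eps=1$.

Suppose that $n<\infty$. The function $N$ is continuous and decreasing, and tends to infinity at $0$. Let $\eps$ be the largest number in $(0,1]$ with $N(\eps)\ge8n$. It does not depend on $T$. Let $S_k$ be the number of periods $t\le n$ with $X_t\in D_k$. The intervals $D_k$ are disjoint, so for some $k$,
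\[
\E_0S_k\le\frac nK\le\frac18\Bigl(1+\frac{\sigma^2}{\eps^2}\Bigr).
\]
We claim that the laws of $X_{n+1}$ under $\PR_0$ and $\PR_k$ are within $1/4$ in total variation. If $\sigma\le\eps$, then $\PR_0(S_k\ge1)\le1/4$, and the coupled values of $X_{n+1}$ agree when $S_k=0$. If $\sigma>\eps$, the chain rule bounds the Kullback--Leibler divergence of $\PR_0$ from $\PR_k$ on $(X_1,Z_1,\dots,X_n,Z_n,X_{n+1})$ by
\[
\sum_{t=1}^n\frac{\E_0[f_k(X_t)^2]}{2\sigma^2}\le\frac{\eps^2\,\E_0S_k}{2\sigma^2}\le\frac18.
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives the claim.

It follows that $\PR_k(X_{n+1}>1/2)\ge1/4$. On this event, Requirement~\ref{rqm} forces a regret of $4\gamma\eps$ in every period after $n$. Hence, for all $T$,
\begin{equation}\label{eq:fast}
R_\pi(T)\ge\gamma\eps(T-n)_+.
\end{equation}
Since $\eps T\le\min\{T,n\}+\eps(T-n)_+$, inequalities \eqref{eq:slow} and \eqref{eq:fast} give $\gamma\eps T\le2R_\pi(T)$. This suffices if $\eps=1$. If $\eps<1$, then $N(\eps)=8n$, and \eqref{eq:slow} gives $\gamma\min\{T,N(\eps)\}\le4R_\pi(T)$. In both cases,
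\[
R_\pi(T)\ge\frac\gamma6\min\{T,\ \eps T+N(\eps)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Regard $N$ as a decreasing function on $(0,\infty)$. Define $\eps_1$ and $\eps_2$ by
\[
\eps_1T=(c\,\sigma^{2\beta}T^{2\beta+1})^{1/(3\beta+1)},\qquad\eps_2T=(cT)^{1/(\beta+1)}.
\]
They solve $\eps T=(c/\eps)^{1/\beta}\sigma^2/\eps^2$ and $\eps T=(c/\eps)^{1/\beta}$, respectively. So $\eps_0=\max\{\eps_1,\eps_2\}$ satisfies $\eps_0T\le N(\eps_0)\le2\eps_0T$. By monotonicity, $\eps T+N(\eps)\ge\eps_0T$ for every $\eps>0$, and Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, use Theorem~\ref{thm:upper} with $\eps=\eps_0$ if $\eps_0\le1$, and use $R_\pi(T)\le T$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $\theta=\beta/(3\beta+1)$, and define $\eps$ by
\[
\eps^3T=(c/\eps)^{1/\beta}\sigma^2\log T.
\]
Then $\eps T=(c\,\sigma^{2\beta}T^{2\beta+1}(\log T)^\beta)^{1/(3\beta+1)}$ and $\log(1/\eps)=(\theta+o(1))\log T$. Take $T$ large enough that $\eps<1$. We use $K$, $\gamma$ and the instances from the proof of Theorem~\ref{thm:lower}. Suppose, for a contradiction, that $R_\pi(T)\le\gamma\theta\eps T$.

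Let $n$ be the number of $t\le T$ with $x_t\le1/2$. Since $X_t\le x_t$, the instance $f_+$ gives $R_\pi(T)\ge4\gamma n$. Hence $n\le\theta\eps T/4\le T/2$. Draw independent rewards at $x_1,\dots,x_n$ in advance, whether or not the policy gets to observe them. The event $\mathcal A=\{\tau\le n\}$ is determined by these rewards and the internal randomness, so $\PR_0(\mathcal A)=\PR_+(\mathcal A)$. On $\mathcal A$ no arm exceeds $1/2$, and therefore
\[
\PR_0(\mathcal A)=\PR_+(\mathcal A)\le\frac{R_\pi(T)}{4\gamma T}\le\eps.
\]
Some interval $D_k$ contains at most $n/K$ of the points $x_1,\dots,x_n$, counted with multiplicity. The Kullback--Leibler divergence of the law of the $n$ rewards under $f_k$ from their law under $f_0$ is then at most
\[
\frac{n\eps^2}{2K\sigma^2}\le\frac{\theta\eps^3T}{8K\sigma^2}\le\frac\theta8\log T.
\]
By the data processing inequality, this divergence is at least $\PR_k(\mathcal A)\log(1/\eps)-\log2$. So $\PR_k(\mathcal A)\le1/2$ once $T\ge T_0(\beta,c,\sigma)$. Outside $\mathcal A$, we have $X_t>1/2$ for all $t>n$. Consequently,
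\[
R_\pi(T)\ge\tfrac12\cdot4\gamma\eps\,(T-n)\ge\gamma\eps T,
\]
which contradicts our supposition because $\theta<1$. The proposition holds with $\kappa_\beta=\gamma\theta$.
\end{proof}

\end{document}
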